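# A Gaussian limit for the probability of failure under every consistent design of computer experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging turns the failure probability of an expensive code into a random variable whose distribution is regarded as intractable. Bernard and Leduc bounded this variable in the convex order and derived conservative credible intervals. We identify its asymptotic distribution. For a Matérn prior of smoothness $\nu>2$, in any dimension $d\ge2$ and under any sequential design, the posterior law of a nontrivial failure probability is almost surely asymptotically Gaussian as soon as its variance tends to zero. Nothing is assumed about the location of the design points. The centre and the scale are explicit, and require neither joint probabilities nor simulated paths. For every $1<\nu<2$, the statement fails in high enough dimension. The resulting credible intervals are asymptotically exact and asymptotically shortest, in particular under Stepwise Uncertainty Reduction strategies. On a grid of $n$ points, they are shorter than the convex order intervals by a factor at least of order $n^{(d-1)/(2d)}$.

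## 1 Introduction

Suppose that the response of a product is computed by an expensive code $g$, whose inputs vary over a set $\mathbb X$ according to a known law $P_X$. Its reliability is measured by the failure probability
$$p=\int_{\mathbb X}\mathbf 1_{g(x)>T}\,P_X(dx).$$
A limited number $n$ of runs leaves $p$ uncertain, so a decision requires an error bar as well as an estimate. In principle, Kriging provides both. The code is modelled as a path of a Gaussian process, and conditioning on the runs replaces $p$ by a random variable $S_n$. The difficulty is that $S_n$ is the excursion volume of a non-stationary process, whose covariance depends on points chosen adaptively.

The first two moments of $S_n$ are known [3, 10], but not its law. The credible intervals with a proven level therefore rest on inequalities: those of Markov and Chebyshev in [3, 17], and a convex order inequality in the paper of Bernard and Leduc [7]. Such intervals can be very wide, as the industrial study of [7] shows. One may instead simulate conditional paths [3, 4], or apply a normal approximation that treats classification errors as independent [18]. Limit theorems are available for occupation times of one-parameter processes observed on a regular grid [2, 15]. There are also posterior delta methods, such as [11], which start from a limit theorem for the whole rescaled posterior. These results do not cover the designs used in reliability, which accumulate near the failure boundary with no known spacing or rate.

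Our main result is that no knowledge of the design is needed. For Matérn smoothness $\nu>2$, almost surely, if $0<p<1$ and the posterior variance of $S_n$ tends to zero, then
$$\mathcal L\Big(\frac{S_n-\mu_n^*}{s_n}\,\Big|\,\text{data}\Big)\longrightarrow\mathcal N(0,1),$$
where $\mu_n^*$ and $s_n^2$ are explicit integrals of the Kriging mean and covariance. To our knowledge, this gives the first closed-form credible intervals for $p$ that are proved to be asymptotically exact under adaptive sampling.

Section 2 describes the model and the convex order bound. Section 3 defines the Gaussian approximation, and Section 4 states the limit theorem and a counterexample for $\nu<2$. Sections 5 and 6 deal with credible intervals and sequential strategies. Section 7 concludes, and all proofs are in Section 8.

## 2 The posterior law of the failure probability

### 2.1 Gaussian process models

Throughout, $\mathbb X=[0,1]^d$ with $d\ge2$, and $P_X$ has a positive density $f\in C^1(\mathbb X)$. The code $g$ is a path of a stationary Gaussian process $\xi$ on $\mathbb R^d$, whose spectral density lies between two positive multiples of
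$$(1+|\omega|^2)^{-\nu-d/2},\qquad \nu>1.$$
This includes the isotropic and geometrically anisotropic Matérn covariances. The law of $\xi$ is known and, after shifting $T$, centred. Almost sure statements refer to the joint law of $g$ and the observations.

A *sequential design* chooses each point $x_i\in\mathbb X$ as an arbitrary, possibly randomized, measurable function of the past. A run returns $g(x_i)$, or the pair $(g(x_i),\nabla g(x_i))$, or $g(x_i)$ plus an independent centred Gaussian noise of known variance $\varsigma_i^2$. The type of run is chosen together with the point. Batch designs are a special case.

### 2.2 Bayesian approach

Let $\mathcal F_n$ be the information after $n$ runs, and write $\mathbb P_n$, $\mathbb E_n$, $\mathrm{Var}_n$ for conditioning on it. The posterior process $\xi_n$ is Gaussian [5], with mean $m_n$, covariance $k_n$ and variance $\sigma_n^2$. With $\Phi$ and $\phi$ the standard normal distribution function and density, set
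$$z_n=\frac{m_n-T}{\sigma_n},\qquad p_n=\Phi(z_n),\qquad S_n=\int_{\mathbb X}\mathbf 1_{\xi_n>T}\,dP_X .$$
A design is *consistent* if $\mathrm{Var}_n[S_n]\to0$ almost surely.

### 2.3 Limits of the convex order

Let $U$ be uniform on $[0,1]$ and $R_n=\int\mathbf 1_{p_n>U}\,dP_X$. It is shown in [7] that $S_n\le_{cx}R_n$, and that $R_n$ has quantile function $F_{R_n}^{-1}(t)=P_X(p_n>1-t)$. It is deduced there that, for $\alpha_1+\alpha_2=\alpha$, the interval
$$I_n^{cx}=\Big[\frac1{\alpha_1}\int_0^{\alpha_1}F_{R_n}^{-1}(t)\,dt,\ \frac1{\alpha_2}\int_{1-\alpha_2}^1F_{R_n}^{-1}(t)\,dt\Big]$$
has posterior probability at least $1-\alpha$. The variable $R_n$ is the one obtained when all prediction errors are perfectly correlated. It ignores any compensation between distant parts of the failure boundary.

## 3 A Gaussian approximation

An arbitrary design may resolve the failure boundary so finely that extremely unlikely excursions elsewhere affect the moments of $S_n$. We therefore keep only the band
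$$B_n=\{x\in\mathbb X:\ |m_n(x)-T|<\sigma_n(x)^{2/3}\},$$
outside which $|z_n|\ge\sigma_n^{-1/3}$. Define
$$S_n^*=\int_{B_n}\mathbf 1_{\xi_n>T}\,dP_X+\int_{\mathbb X\setminus B_n}\mathbf 1_{m_n>T}\,dP_X .$$
Its posterior mean is
$$\mu_n^*=\int_{B_n}p_n\,dP_X+\int_{\mathbb X\setminus B_n}\mathbf 1_{m_n>T}\,dP_X .$$
Let $\varphi_n=\phi(z_n)/\sigma_n$, and set
$$s_n^2=\iint_{B_n^2}\varphi_n(x)\varphi_n(x')k_n(x,x')\,P_X(dx)P_X(dx'),\qquad N_n=\frac1{s_n}\int_{B_n}\varphi_n\,(\xi_n-m_n)\,dP_X .$$
When $s_n>0$, the variable $N_n$ is exactly standard normal under $\mathbb P_n$. Both $\mu_n^*$ and $s_n^2$ can be evaluated by Monte Carlo integration from the usual Kriging outputs.

## 4 A limit theorem for arbitrary designs

Let $\delta_n=\max\{\sigma_n(x):x\in\mathbb X,\ m_n(x)=T\}$, and consider the event
$$\Omega_0=\{0<p<1\}\cap\{\mathrm{Var}_n[S_n]\to0\}.$$

**Theorem 4.1.** *Let $\nu>2$. There is $\gamma>0$, depending only on $d$ and $\nu$, such that for every sequential design the following holds almost surely on $\Omega_0$. We have $\delta_n\to0$, $s_n>0$ for large $n$, and*
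$$\mathbb P_n(S_n\ne S_n^*)\to0,\qquad \mathbb E_n\Big[\Big(\frac{S_n^*-\mu_n^*}{s_n}-N_n\Big)^2\Big]=O(\delta_n^\gamma).$$
*In particular,*
$$\sup_{t\in\mathbb R}\big|\mathbb P_n(S_n\le\mu_n^*+ts_n)-\Phi(t)\big|\to0 .$$

A direct Taylor expansion does not suffice. It makes the remainder small compared with the spread of $R_n$, and $s_n$ can be much smaller than that spread. We must rule out designs that cancel the linear term while leaving the quadratic one.

We do so by bounding the second derivative of the failure probability by a small multiple of the first, uniformly over designs (Proposition 8.4). Two facts are responsible:

- The perturbations of $g$ compatible with the data can be multiplied by smooth functions, whatever the design.
- The failure boundary is rougher than these perturbations, so their zero sets cannot follow it closely.

The smoothness assumption cannot be replaced by a smaller bound valid in all dimensions.

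**Proposition 4.2.** *Let $1<\nu<2$ and $d>\nu/(2-\nu)$. There is a consistent design with exact runs such that, with positive probability, $0<p<1$ and*
$$\limsup_{n\to\infty}\ \inf_{a\in\mathbb R,\,b>0}\ \sup_{t}\big|\mathbb P_n(S_n\le a+tb)-\Phi(t)\big|>0 .$$

Thus the Matérn $5/2$ model has a Gaussian limit under every consistent design. The Matérn $3/2$ model does not when $d\ge4$.

## 5 Credible intervals

### 5.1 Asymptotically exact intervals

For $\alpha\in(0,1)$, let $I_n$ be the interval with endpoints $\mu_n^*\pm\Phi^{-1}(1-\alpha/2)\,s_n$.

**Proposition 5.1.** *Let $\nu>2$. Almost surely on $\Omega_0$, we have $\mathbb P_n(S_n\in I_n)\to1-\alpha$, and every $(1-\alpha)$-credible interval has length at least $(1-o(1))|I_n|$. If the design is consistent and $(n_j)$ are finite stopping times tending almost surely to infinity, then*
$$\mathbb P(p\in I_{n_j}\mid 0<p<1)\to1-\alpha .$$

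The number of runs may therefore be chosen in view of the data.

### 5.2 Comparison with the convex order

**Proposition 5.2.** *Let $\nu>2$ and $\alpha<1/2$, and evaluate $g$ exactly on the successive dyadic grids of $\mathbb X$. Almost surely on $\{0<p<1\}$, there is $c>0$ such that, for $n=(2^j+1)^d$ large enough,*
$$|I_n^{cx}|\ge c\,n^{(d-1)/(2d)}\,|I_n| .$$

**Remark 5.3.** Conditioning on one Gaussian factor is a classical way to obtain lower bounds in the convex order [13]. Here it gives $\mathbb E_n[S_n^*\mid N_n]\le_{cx}S_n^*$. By Theorem 4.1, the two sides differ by $o(s_n)$ in $L^2(\mathbb P_n)$. This lower bound is thus asymptotically exact for every consistent design.

## 6 Application to sequential design of computer experiments

A Stepwise Uncertainty Reduction (SUR) strategy [6] minimizes the expected value of an uncertainty measure after the next run. The criteria compared in [7] include
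$$J_{S_n}(x)=\mathbb E_n\big[\mathrm{Var}_{n+1}[S_{n+1}]\mid x_{n+1}=x\big],\qquad J_{R_n}(x)=\mathbb E_n\big[\mathrm{Var}_{n+1}[R_{n+1}]\mid x_{n+1}=x\big].$$
Consistency is proved in [5] for $J_{S_n}$, and for the criterion based on $\int p_n(1-p_n)\,dP_X$. A justification of $J_{R_n}$ is left open in [7]. The supermartingale approach of [5] gives its consistency.

**Proposition 6.1.** *Suppose that the runs return exact values and that, after a fixed initial design, $x_{n+1}$ minimizes $J_{R_n}$ up to a summable deterministic error. Then the design is consistent.*

For $\nu>2$, Theorem 4.1 and Proposition 5.1 therefore apply to all three strategies.

## 7 Conclusion and perspectives

For Matérn smoothness above 2, a posterior failure probability that concentrates does so in a Gaussian way, and its limiting quantiles are explicit. The choice of the design and the computation of the error bar can then be treated separately.

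The result is asymptotic, and our exponent $\gamma$ is far from optimized. It holds for almost every path of a known prior. It does not assert coverage for a prescribed function, or with estimated covariance parameters. In a given dimension, the range $2d/(d+1)\le\nu\le2$ remains open. Vector outputs, whose failure boundaries have corners, are another natural next step.

## 8 Proofs

### 8.1 Preliminaries

Set $r=(d-1)/2$ and $\rho=\nu+r$. We use standard facts on Gaussian measures from [8].

The Cameron–Martin space $H$ of $\xi$ is the Sobolev space $H^{\rho+1/2}(\mathbb R^d)$, with an equivalent norm. It embeds in $C^\beta$ for every non-integer $\beta\le\nu$. The Cameron–Martin space $H_n$ of $Z=\xi_n-m_n$ consists of the $u\in H$ that vanish at the exact runs, together with their gradient where the gradient was observed. Its norm is given by
$$\|u\|_n^2=\|u\|_H^2+\sum_{\text{noisy runs}}u(x_i)^2/\varsigma_i^2 .$$
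The standard deviation of a linear functional of $Z$ is its norm on $H_n$. For a finite measure $\lambda$, we denote this norm by $\|\lambda\|_*$. In particular, $\sigma_n(x)=\sup\{u(x):\|u\|_n\le1\}$, so $\sigma_n$ is Lipschitz, uniformly in $n$.

For $\beta<\nu$, the inequalities of Anderson and Fernique, and the martingale bound $\|m_n\|_{C^\beta}\le\mathbb E_n\|\xi\|_{C^\beta}$, give
$$\mathbb P_n(\|Z\|_{C^\beta(\mathbb X)}>t)\le Ce^{-ct^2},\qquad \sup_n\|m_n\|_{C^\beta(\mathbb X)}<\infty\ \text{ a.s.}\tag{1}$$
For $\chi\in C_c^\infty$ and $\ell\le1$, scaling gives
$$\|\ell^\nu\chi((\cdot-x)/\ell)\|_H\le C_\chi .\tag{2}$$
Hence the variance of $\xi(x)$, given $\xi$ outside the ball $B(x,\ell)$, is at least $c\ell^{2\nu}$. This is local nondeterminism, as in [16].

Finally, $\mathrm{Cov}_n(\mathbf 1_{\xi_n(x)>T},Z(x'))=\varphi_n(x)k_n(x,x')$. For a Borel set $E$, the orthogonal projection on the Gaussian space spanned by $Z$ therefore maps
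$$\int_E\mathbf 1_{\xi_n>T}\,dP_X\quad\text{to}\quad\int_E\varphi_nZ\,dP_X .\tag{3}$$

The next lemma is the only structural property of $H_n$ that the main proof uses. Let $M_0=\lceil\rho+1/2\rceil$.

**Lemma 8.1.** *Let $\chi$ be smooth and supported in a ball $Q$ of radius $K\ell$, where $\ell\le1$. Suppose that $|\nabla^j\chi|\le\ell^{-j}$ for $j\le M_0$. Then, for $u\in H_n$,*
$$\|\chi u\|_n\le C_K\big(\|u\|_n+\ell^{-\nu}\sup_Q|u|\big).$$

*Proof.* Multiplication by $\chi$ preserves the constraints and does not increase the noise term. For $\ell=1$, the norm $\|\chi u\|_H$ is controlled by the Sobolev norm of $u$ on $Q$, hence by its top-order seminorm plus $\|u\|_{L^2(Q)}$. The general case follows because $u\mapsto\ell^{-\nu}u(\ell\,\cdot)$ preserves this seminorm. ∎

**Lemma 8.2.** *Let $x_0\in\mathbb X$ and $\sigma=\sigma_n(x_0)>0$. Suppose that $|z_n(x_0)|\le A$ and $|\nabla m_n|\le A$ on $\mathbb X$. There is a small constant $c$ such that, if $\mathbb X\cap B(x_0,c\sigma)\subset E$, the projection in (3) has standard deviation at least $c_A\sigma^{d+\nu}$.*

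*Proof.* Take $\|u\|_n=1$ with $u(x_0)=\sigma$. On $\mathbb X\cap B(x_0,c\sigma)$ we have $\sigma/2\le u\le\sigma_n\le2\sigma$ and $|z_n|\le C_A$. For a nonnegative bump $\chi$ adapted to this ball, $\int_E\varphi_n\chi u\,dP_X\ge c_A\sigma^d$. Lemma 8.1 gives $\|\chi u\|_n\le C\sigma^{-\nu}$. ∎

### 8.2 Roughness of the level sets

In Sections 8.2 to 8.4, $\nu>2$. Set $M=M_0+d+1$, $M'=M\lceil\nu\rceil$ and $\beta=\nu-\epsilon$. The small number $\epsilon>0$ depends only on $d$ and $\nu$, and is fixed in Section 8.3. A *scale* is a power of $1/2$.

A *chart* is a closed box $D\times J\subset\mathbb X$, written in permuted coordinates $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, where $D$ has dyadic vertices and $J\subset(0,1)$. For a small scale $\ell$, let $\mathcal D_\ell$ be the partition of $D$ into cubes $I=y_I+[0,\ell]^{d-1}$.

Given $\tau:D\to J$ of class $C^\beta$, let $\pi_I$ be its Taylor polynomial of degree $\lceil\nu\rceil-1$ at $y_I$, and put
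$$\tilde\tau_I(y)=\ell^{-\nu}(\tau-\pi_I)(y_I+\ell y).$$
Write $|P|$ for the Euclidean norm of the coefficients of a polynomial $P$. We call $\tau$ *rough at scale $\ell$* if, for all $I\in\mathcal D_\ell$ and all $P$ of degree at most $M'$ on $\mathbb R^d$,
$$|P|^2\le\ell^{-10dM'\epsilon}\int_{[0,1]^{d-1}}P(y,\tilde\tau_I(y))^2\,dy .\tag{4}$$
This plays the role that polynomial inequalities on fractal sets play in trace theory [12].

**Lemma 8.3.** *For every $A>0$, there are Borel sets $\mathcal R_\ell\subset C(\mathbb X)$, with $\mathbb P(\xi\in\mathcal R_\ell)\le C_A\ell^A$, such that the following holds in any chart for small $\ell$. If $\zeta\notin\mathcal R_\ell$, if $\zeta=T$ on the graph of $\tau$, and if $\|\zeta\|_{C^1},\|\tau\|_{C^\beta}\le\ell^{-\epsilon}$, then $\tau$ is rough at scale $\ell$.*

*Proof.* Suppose that (4) fails for some $I$ and some $P$ with $|P|=1$. Put $R=\ell^{-2\epsilon}$, so that $\|\tilde\tau_I\|_{C^1}\le CR$. The function $F=P(\cdot,\tilde\tau_I)$ has $C^1$ norm at most $CR^{M'}$, and $\int F^2\le R^{-5dM'}$. The inequality $\|F\|_\infty^{d+1}\le C\|F\|_{C^1}^{d-1}\int F^2$ gives $\|F\|_\infty\le CR^{-3M'}$. The same bound holds when $P$ is replaced by the nearest element $\hat P$ of a fixed $\ell$-net of the unit sphere. Let $\hat\pi$ be $\pi_I$ with its Taylor coefficients rounded to multiples of $\ell^{\nu+1}$.

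Fix an integer $N$, and a grid in $[0,1]^{d-1}$ with $N+M'$ points per side. A nonzero polynomial of degree at most $M'$ is nonzero at $N$ or more grid points. By compactness of the sphere, there are grid points $y_1,\dots,y_N$, determined by $\hat P$, such that $|\hat P(y_j,\cdot)|\ge c_N$.

A univariate polynomial of degree at most $M'$, bounded by $a$ on a subinterval of $[-CR,CR]$ of length $b\le1$, has coefficients at most $Ca(R/b)^{M'}$. Hence $\tilde\tau_I(y_j)$ belongs to one of at most $M'+1$ intervals of length $C_NR^{-2}$, determined by $\hat P$. Let $t_j$ be the midpoint of this interval. The points
$$x^{(j)}=\big(y_I+\ell y_j,\ \hat\pi(y_I+\ell y_j)+\ell^\nu t_j\big)$$
are $c_N\ell$-separated. For small $\ell$, they lie in $\mathbb X$ and satisfy
$$|\zeta(x^{(j)})-T|\le\ell^{\nu+\epsilon},\qquad j=1,\dots,N.\tag{5}$$

These $N$-tuples come from a deterministic list, common to all charts, of size at most $C_N\ell^{-C_1}$, where $C_1$ does not depend on $N$. Let $\mathcal R_\ell$ be the set of $\zeta$ satisfying (5) for some tuple of the list. By local nondeterminism, each tuple contributes a probability at most $C_N\ell^{N\epsilon}$. It remains to take $N\epsilon\ge A+C_1$. ∎

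### 8.3 An inequality between the first two derivatives

Fix a constant $C_0$, finitely many charts $D_i\times J_i$, and nonnegative functions $\omega_i\in C_c^\infty(\mathbb R^d)$ with $\mathbb X\cap\operatorname{supp}\omega_i\subset D_i\times J_i$. A measure $\lambda$ carried by a set $\Sigma\subset\mathbb X$ is *admissible* if:

- $\sum_i\omega_i=1$ on $\Sigma$;
- in each chart, $\Sigma$ is the graph of a function $\tau_i:D_i\to J_i$ with $|\nabla\tau_i|\le C_0$, and $C_0^{-1}\le d\lambda/dy\le C_0$.

Given functions $a_i$ on $D_i$ and $a_0$ on $\Sigma$, let $\mathcal A$ be the symmetric form on $H_n$ defined by
$$\mathcal A(u,u)=\sum_i\int\omega_i\,a_i\,u\,\partial_tu\,d\lambda+\int a_0u^2\,d\lambda,\tag{6}$$
where $t$ is the last coordinate of chart $i$. We write $\|\mathcal A\|_{HS}$ for its Hilbert–Schmidt norm on $H_n$.

**Proposition 8.4.** *There are $\epsilon,\kappa>0$ depending only on $d$ and $\nu$, and $C,\eta_0>0$ independent of $n$ and of the design, with the following property. Let $\eta\le\eta_0$ be a scale and let $\lambda$ be admissible. Suppose that:*

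- *$\int u^2d\lambda\le\eta^{2\rho}\|u\|_n^2$ for all $u\in H_n$;*
- *each $\tau_i$ is rough at all scales $\ell\le\eta^\kappa$;*
- *$\|\tau_i\|_{C^\beta}$, $\|a_i\|_{C^{\beta-1}}$ and $\|a_0\|_\infty$ are at most $\eta^{-\epsilon}$.*

*Then $\sup_\Sigma|\nabla u|\le C\eta^{1/4}\|u\|_n$ for all $u\in H_n$, and*
$$\|\mathcal A\|_{HS}\le C\eta^{\kappa/8}\|\lambda\|_* .$$

*Proof.* **Step 1: spectral decomposition.** The form $u\mapsto\int u^2d\lambda$ has finite trace on $H_n$. For a scale $h\le\eta$, let $E_h$ be the closed span of its eigenvectors with eigenvalue at most $h^{2\rho}$. Let $\Pi_h$ be the projection on $E_h$, and $d_h$ the finite dimension of $E_h\ominus E_{h/2}$.

We have $E_\eta=H_n$, and $\Pi_h\mathcal A\Pi_h\to0$ as $h\to0$ by (6). Thus $\mathcal A=\sum_h\mathcal A_h$, where $\mathcal A_h=\Pi_h\mathcal A\Pi_h-\Pi_{h/2}\mathcal A\Pi_{h/2}$. This block has rank at most $2d_h$, and $\langle\mathcal A,\mathcal A_h\rangle_{HS}=\|\mathcal A_h\|_{HS}^2$. Diagonalizing it gives
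$$\|\mathcal A_h\|_{HS}=\sum_j\theta_j\,\mathcal A(u_j,u_j),\qquad\sum_j\theta_j^2\le1,\tag{7}$$
for an orthonormal family $(u_j)$ of at most $2d_h$ vectors of $E_h$.

Fix $h$. We write $X\lessapprox Y$ for $X\le Ch^{-C'\epsilon}Y$, where $C'$ depends only on $d$ and $\nu$. Powers of $\log(1/h)$ are absorbed in this notation, and $\epsilon$ is chosen last.

Let $q=\lceil r\rceil+1$, so that $2\le q<\rho-1/2$. Define $b_0=h^\rho$, $b_q=1$ and
$$L_k=b_k^{1/(\rho-k)},\qquad b_{k+1}=b_kL_k^{-\nu}=L_k^{r-k}\qquad(0\le k\le q-2).$$
Then $b_1=h^r$, the numbers $b_0,\dots,b_{q-1}$ are positive powers of $h$, and $h=L_0\le L_1\le\cdots$. Moreover,
$$\ell^\nu b_{k+1}\le\max(b_k,\ell^{\rho-k})\qquad(0\le k<q,\ \ell\le1).\tag{8}$$
For $k\le q-2$, this follows by comparing $\ell$ with $L_k$. For $k=q-1$, it follows from $\rho-k\le\nu$.

Choose $\kappa$ such that $b_k\le h^{9\nu\rho\kappa}$ for $k<q$, and let $\ell_0$ be the largest scale not exceeding $h^\kappa$. For small $\eta_0$,
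$$b_k\le\ell_0^{8\nu\rho}\quad(k<q),\qquad h\le\ell_0^{8\nu},\qquad L_k\le\ell_0 .\tag{9}$$

**Step 2: trace estimates.** We work in one chart and drop the index $i$. Extend $\tau$ and $a$ to $\mathbb R^{d-1}$ by an operator bounded on the Hölder spaces involved. For $I\in\mathcal D_\ell$, let $Q_I$ be the ball of centre $(y_I,\tau(y_I))$ and radius $K\ell$. The constant $K\ge4$ is chosen so that the graph above $I$ lies in $\frac14Q_I$. Define
$$\|F\|_\Sigma^2=\int_DF(y,\tau(y))^2dy,\qquad [F]_I=\max_{j\le M}\sup_{Q_I}\ell^j|\nabla^jF|,\qquad |F|_\ell^2=\ell^{d-1}\sum_{I\in\mathcal D_\ell}[F]_I^2 .$$
For vector-valued $F$, the squares are summed over the components. The balls are nested along the dyadic tree, so $\|F\|_\Sigma\le|F|_{\ell'}\le|F|_\ell$ when $\ell'\le\ell$.

Let $F_\ell$ denote the mollification of $F$ at scale $\ell$ by a smooth compactly supported kernel that reproduces polynomials of degree $M$. For $h^{5/4}\le\ell\le\ell_0$ and $j\le M$, we have on $Q_I$
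$$\ell^j|\nabla^j(\tau_\ell-\pi_I)|+\ell^j|\nabla^j(\tau_\ell-\tau_{2\ell})|+|\tau-\tau_\ell|\lessapprox\ell^\nu,\qquad \ell^j|\nabla^j(t-\tau_\ell)|\le C\ell,$$
$$\ell^j|\nabla^j(a_\ell-a_{2\ell})|+|a-a_\ell|\lessapprox\ell^{\nu-1},\qquad\ell^j|\nabla^ja_\ell|\lessapprox1 .$$

We also have $\int\sup_tF^2dy\le2\|F\|_{L^2}\|\partial_tF\|_{L^2}$, and the Sobolev embedding on each ball gives
$$|F|_\ell^2\le C\sum_{j\le M+d}\ell^{2j}\int\sup_t|\nabla^jF|^2dy .$$
Together with the usual $L^2$ estimates for mollifiers, these inequalities yield, for $\|u\|_H\le1$ and $k\le q$,
$$\Big(\int\sup_t|\partial_t^k(u-u_\ell)|^2dy\Big)^{1/2}+\big|\ell^M\nabla^M\partial_t^ku_\ell\big|_\ell\le C\ell^{\rho-k},\tag{10}$$
$$|\partial_t(u_\ell-u_{2\ell})|_\ell\le C\ell^{\rho-1},\qquad|\partial_t^qu_\ell|_\ell\le C.\tag{11}$$
Both remain true if the balls are dilated by a fixed factor.

Now let $u\in E_h$ with $\|u\|_n=1$. Let $k<q$, $h^{5/4}\le\ell\le\ell_0$ and $A=\|\partial_t^ku\|_\Sigma+\ell^{\rho-k}$. Let $P_I$ be the Taylor polynomial of degree $M-1$ of $\partial_t^ku_\ell$ at the centre of $Q_I$. Apply (4) to
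$$\tilde P_I(y,z)=P_I\big(y_I+\ell y,\ \pi_I(y_I+\ell y)+\ell^\nu z\big).$$
The mollification error and the Taylor remainders are controlled by (10), so $\ell^{d-1}\sum_I|\tilde P_I|^2\lessapprox A^2$.

Substituting $z=\ell^{-\nu}(\tau_\ell-\pi_I)$ gives $[P_I(y,\tau_\ell(y))]_I\lessapprox|\tilde P_I|$. Also, $|\partial_tP_I|\lessapprox\ell^{-\nu}|\tilde P_I|$ when $y\in I$ and $|t-\tau(y)|\le\ell^\nu$. Using (10) again for the remainders, we get
$$\big|(\partial_t^ku_\ell)(y,\tau_\ell(y))\big|_\ell\lessapprox A,\qquad\int_D\sup_{|t-\tau(y)|\le\ell^\nu}|\partial_t^{k+1}u|^2dy\lessapprox\ell^{-2\nu}A^2 .$$
Start from $\|u\|_\Sigma\le Cb_0$ and apply the second inequality successively with $\ell\asymp L_k$, taking $\ell=h$ for $k=0$. This gives, for $k<q$,
$$\|\partial_t^ku\|_\Sigma\lessapprox b_k,\qquad\big|(\partial_t^ku_\ell)(y,\tau_\ell(y))\big|_\ell\lessapprox b_k+\ell^{\rho-k},\tag{12}$$
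$$\int_D\sup_{|t-\tau(y)|\le h^\nu}|\partial_tu|^2dy\lessapprox h^{2r}.\tag{13}$$

The function $u(y,\tau(y))$ has $L^2$ norm at most $Ch^\rho$ and $C^\beta$ norm $\lessapprox1$. By interpolation, it is $\lessapprox h^2$ and its gradient is $\lessapprox h$. The function $\partial_tu(y,\tau(y))$ is Lipschitz with $L^2$ norm $\lessapprox h^r$, so it is $\lessapprox h^{r/(r+1)}\le h^{1/3}$. Since $\|u\|_{C^2}\le C$, we obtain
$$\sup_\Sigma|\nabla u|\lessapprox h^{1/3},\qquad\sup_{Q_I}|u|\lessapprox h^2+h^{1/3}\ell+\ell^2\le3\ell^{5/4}.\tag{14}$$
Taking $h=\eta$ proves the first assertion of the proposition.

**Step 3: two bounds in terms of $\|\lambda\|_*$.** Let $\mathbf u$ be an orthonormal family of at most $2d_h$ vectors of $E_h$. For vector-valued $F$, put
$$\Lambda(F)=\frac1{\|\lambda\|_*}\int\omega\,F\cdot\mathbf u\,d\lambda .$$
We first prove that
$$|\Lambda(F)|\lessapprox\ell^{5/4-\rho}|F|_\ell\qquad(h^{5/4}\le\ell\le\ell_0).\tag{15}$$
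Take functions $\chi_I$ supported in $\frac12Q_I$, with $[\chi_I]_I\le C$, whose sum is one on the graph. Expand $G_I=\chi_I\omega F$ in a Fourier series on the cube circumscribed to $Q_I$, and multiply by a cutoff supported in $Q_I$ and equal to one on $\frac12Q_I$. The vector coefficients satisfy $|\mathbf c_j|\le C(1+|j|)^{-M}[F]_I$ for $j\in\mathbb Z^d$.

The real and imaginary parts of $\mathbf c_j\cdot\mathbf u$ lie in $E_h$ and have norm at most $|\mathbf c_j|$. Apply Lemma 8.1 and (14) term by term. Since $M=M_0+d+1$, the series converges and
$$\|G_I\cdot\mathbf u\|_n\lessapprox\ell^{5/4-\nu}[F]_I .$$
The supports have bounded overlap, so the Sobolev–Slobodeckij form of the norm gives $\|\sum_IG_I\cdot\mathbf u\|_n^2\le C\sum_I\|G_I\cdot\mathbf u\|_n^2$. The function $\sum_IG_I\cdot\mathbf u$ equals $\omega F\cdot\mathbf u$ on $\Sigma$, and (15) follows.

Next, let $\mathbf e$ be an orthonormal eigenbasis of $E_h\ominus E_{h/2}$, and take a scale $\ell\asymp h^{1+1/(8\rho)}$. In each chart, set $F_i=\mathbf e_\ell(y,\tau_\ell(y))$. By (10), (12) and (13),
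$$|F_i|_\ell\lessapprox\sqrt{d_h}\,h^\rho,\qquad\|F_i-\mathbf e\|_\Sigma\lessapprox\sqrt{d_h}\,(\ell^\rho+\ell^\nu h^r)\lessapprox\sqrt{d_h}\,h^{\rho+\nu/(8\rho)} .$$
For small $\epsilon$ and $\eta_0$, it follows that
$$\sum_i\int\omega_iF_i\cdot\mathbf e\,d\lambda\ge\frac12\int|\mathbf e|^2d\lambda\ge c\,d_hh^{2\rho}.$$
Comparing with (15), applied to the family $\mathbf e$, we find
$$\sqrt{d_h}\,h^\rho\lessapprox h^{9/8-\rho}\|\lambda\|_* .\tag{16}$$
For any family $\mathbf u$ as above, the Cauchy–Schwarz inequality now gives the second bound:
$$|\Lambda(F)|\lessapprox h^{9/8-\rho}\|F\|_\Sigma .\tag{17}$$

**Step 4: functions vanishing on a smoothed graph.** For $1\le k\le q$ and $h\le\ell\le\ell_0$, let
$$W_k(\ell)=\max\{(\ell/\ell_0)^{\nu-1}b_k,\ \ell^{\rho-k}\}.$$
By (8), $\ell^\nu W_{k+1}(\ell)\le W_k(\ell)$. We claim that, for every smooth vector-valued $\psi$,
$$\big|\Lambda\big(\psi\,(t-\tau_\ell)^{k-1}\big)\big|\lessapprox\ell_0^{1/4}\,\frac{|\psi|_\ell}{W_k(\ell)} .\tag{18}$$
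We argue by induction on $k$, with the normalization $|\psi|_\ell=W_k(\ell)$. By (15), the left side is $\lessapprox\ell^{1/4+k-\rho}W_k(\ell)$. We may therefore assume that
$$W_k(\ell)>(\ell_0/\ell)^{1/4}\ell^{\rho-k}.\tag{19}$$
In particular, $W_k(\ell)=(\ell/\ell_0)^{\nu-1}b_k$. We now show that $k\ge2$ and
$$\ell'^{\,\nu}W_k(\ell)\le W_{k-1}(\ell')\qquad(h\le\ell'\le\ell).\tag{20}$$
If $k=q$, this follows from $W_q\le1$ and $\nu\ge\rho-q+1$.

If $k<q$, then (19) gives $b_k>\ell^\rho$, so $\ell<\ell_0^{8\nu}$ by (9). Returning to (19), we get $\ell^{\nu-1}b_k>\ell^{\rho-k}$. This excludes $k=1$, because $b_1=h^r\le\ell^r$. By (8), it also forces $\ell^\nu b_k\le b_{k-1}$. Thus
$$\ell'^{\,\nu}W_k(\ell)\le(\ell'/\ell_0)^{\nu-1}\ell^\nu b_k\le W_{k-1}(\ell'),$$
which is (20).

Consequently, $\ell'^{\,\nu(k-j)}W_k(\ell)\le W_j(\ell')$ for all $1\le j<k$. Telescoping over scales gives
$$(t-\tau_\ell)^{k-1}=(t-\tau_h)^{k-1}+\sum_{h\le\ell'<\ell}\ \sum_{j=1}^{k-1}\binom{k-1}{j-1}(\tau_{\ell'}-\tau_{2\ell'})^{k-j}(t-\tau_{\ell'})^{j-1}.$$
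Since $|\psi\,(\tau_{\ell'}-\tau_{2\ell'})^{k-j}|_{\ell'}\lessapprox W_j(\ell')$, the induction hypothesis bounds the contribution of each term of the double sum. For the remaining term,
$$\|\psi\,(t-\tau_h)^{k-1}\|_\Sigma\lessapprox h^{\nu(k-1)}W_k(\ell)\le W_1(h)=\ell_0^{1-\nu}h^{\rho-1}.$$
By (17) and (9), its contribution is $\lessapprox\ell_0^{1-\nu}h^{1/8}\le\ell_0$. This proves (18).

**Step 5: conclusion.** Take $\mathbf u=(u_j)$ and $\mathbf v=(\theta_ju_j)$ from (7). Since $\sum\theta_j^2\le1$, the bounds (10) to (12) hold for $\mathbf v$. Taylor's formula in $t$, with integral remainder, gives
$$\partial_t\mathbf v_\ell=\sum_{k=1}^q\psi_{k,\ell}\,(t-\tau_\ell)^{k-1},\qquad|\psi_{k,\ell}|_\ell\lessapprox b_k+\ell^{\rho-k}.$$
Here we used (12) for $k<q$, and (11) for the remainder $k=q$. Now decompose
$$a_h\partial_t\mathbf v_h=a_{\ell_0}\partial_t\mathbf v_{\ell_0}+\sum_{h\le\ell<\ell_0}\big[(a_\ell-a_{2\ell})\,\partial_t\mathbf v_\ell+a_{2\ell}\,\partial_t(\mathbf v_\ell-\mathbf v_{2\ell})\big].$$
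By the Taylor expansion and (11), the right side is a sum of $O(\log(1/h))$ terms $\psi\,(t-\tau_\ell)^{k-1}$ with $|\psi|_\ell\lessapprox W_k(\ell)$. Moreover,
$$\|a\,\partial_t\mathbf v-a_h\partial_t\mathbf v_h\|_\Sigma\lessapprox h^{\nu-1}b_1+h^{\rho-1}=2h^{\rho-1}.$$
Hence (17) and (18) give $|\Lambda(a\,\partial_t\mathbf v)|\lessapprox\ell_0^{1/4}$ in each chart.

The contribution of $a_0$ to (7) is $\lessapprox\sqrt{d_h}\,h^{2\rho}\lessapprox h^{9/8}\|\lambda\|_*$, by (16). Altogether, $\|\mathcal A_h\|_{HS}\lessapprox h^{\kappa/4}\|\lambda\|_*$. For $\epsilon$ small enough, this yields $\|\mathcal A_h\|_{HS}\le Ch^{\kappa/8}\|\lambda\|_*$, and we sum over the scales $h\le\eta$. ∎

### 8.4 Proof of Theorem 4.1

We fix an outcome in $\Omega_0$, outside a null set. Constants may depend on this outcome, but not on $n$.

**Step 1: uniform convergence.** Lemma 8.2 with $E=\mathbb X$, together with (1), shows that $\max_{\mathbb X}\sigma_n\to0$. By martingale convergence, $m_n\to g$ at rational points. By (1) and interpolation, $m_n\to g$ in $C^1(\mathbb X)$ and $\mathbb E_n\|Z\|_{C^1(\mathbb X)}\to0$.

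For an integer $j$, consider the points of a grid of mesh $2^{-j}$ at which $\sigma_n\le C2^{-j}$. Outside an event of $\mathbb P_n$-probability $C2^{jd}\exp(-c2^{j/2})$, we have $|Z|\le2^{-3j/4}$ at all these points, and $\|Z\|_{C^1}\le2^{j/4}$. Then $|Z|\le C\sigma_n^{3/4}$ wherever $2^{-j-1}<\sigma_n\le2^{-j}$. Only large values of $j$ occur when $n$ is large. Thus, with $\mathbb P_n$-probability tending to one, $|Z|<\sigma_n^{2/3}$ off the design points. This proves $\mathbb P_n(S_n\ne S_n^*)\to0$.

**Step 2: charts.** A $C^1$ random map from a $k$-dimensional box to $\mathbb R^{k+1}$, with uniformly bounded marginal densities, almost surely misses a given point [1, Lemma 11.2.10]. Apply this to $\xi$ and its tangential gradient on each face of $\mathbb X$, including $\mathbb X$ itself. At each point of the nonempty set $\{g=T\}$, some coordinate $t\in(0,1)$ then satisfies $\partial_tg\ne0$.

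We can therefore cover $\{g=T\}$ by the relative interiors of finitely many charts, on which $|\partial_tg|\ge c$ and $g-T$ has opposite signs at the two ends of $J$. Choose the $\omega_i$ with sum one near $\{g=T\}$. For every $\zeta$ close to $g$ in $C^1$, the measure
$$d\lambda_\zeta=\frac{f}{|\nabla\zeta|}\,d\mathcal H^{d-1}=\frac f{|\partial_t\zeta|}\,dy\quad\text{on }\{\zeta=T\}\tag{21}$$
is admissible, with a fixed constant $C_0$.

Let $\Sigma_n=\{m_n=T\}$ and $\delta=\delta_n$. The set $\Sigma_n$ is infinite for large $n$, so $\delta>0$, and $\delta\to0$ by Step 1. Choose a scale $\eta$ with $\eta^{2\rho}\asymp\delta$, and put $L=\log(1/\delta)$ and $w=\eta^{1/4}$. A quantity is *negligible* if it is $O(\delta^A)$ for every $A$.

For each integer $A$, the sum $\sum_\ell\ell^{1-A}\,\mathbb P_n(\xi_n\in\mathcal R_\ell)$ is a nonnegative martingale in $n$, hence almost surely bounded. Lemma 8.3 therefore has the following consequence. Outside an event of negligible $\mathbb P_n$-probability, every graph contained in $\{\xi_n=T\}$ whose $C^\beta$ norm is at most a fixed power of $L$ is rough at all scales $\ell\le\eta^\kappa$.

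**Step 3: localization.** By (1) and a union bound over a net of mesh $\delta^2$, we have $\|Z\|_{C^\beta}<L$ and $\max_{\Sigma_n}|Z|<L\delta$ outside an event of negligible probability. By Step 1, there is a path $\zeta=m_n+Z$ with these properties, close to $g$ in $C^1$, whose level set is rough in the above sense.

This level set is within Hausdorff distance $CL\delta$ of $\Sigma_n$. Hence $\sigma_n\le CL\delta$ on it, and $\int u^2d\lambda_\zeta\le\eta^{2\rho}\|u\|_n^2$. The first assertion of Proposition 8.4 and the embedding $H\subset C^2$ give
$$\max_{\Sigma_n}|\nabla u|\le Cw\|u\|_n\qquad(u\in H_n).\tag{22}$$
With $e(x)=\operatorname{dist}(x,\Sigma_n)$, it follows that $\sigma_n\le C(\delta+we+e^2)$. We also have $|m_n-T|\ge ce$ on $\mathbb X$.

Let $\mathcal T=\{x\in\mathbb X:e(x)\le w\}$. Outside $\mathcal T$, we have $\sigma_n^{2/3}\le C\sigma_n^{1/6}e<|m_n-T|$ for large $n$. So $B_n\subset\mathcal T$. On $\mathcal T\setminus B_n$, we have $|z_n|\ge cw^{-2/3}$. Therefore, if
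$$\Psi(\zeta)=\int_{\mathcal T}\mathbf 1_{\zeta>T}\,dP_X+\int_{\mathbb X\setminus\mathcal T}\mathbf 1_{m_n>T}\,dP_X,$$
then $\Psi(\xi_n)-S_n^*$ is negligible in $L^2(\mathbb P_n)$.

**Step 4: derivatives.** Consider the norm
$$\mathcal M(Z)=\frac1L\max\Big\{\frac1\delta\max_{\Sigma_n}|Z|,\ \frac1w\max_{\Sigma_n}|\nabla Z|,\ \|Z\|_{C^\beta(\mathbb X)}\Big\}.$$
By (22) and the same net argument, $\mathbb P_n(\mathcal M(Z)\ge1)$ is negligible. Also, $\mathcal M(u)\le C\|u\|_n$.

Suppose that $\zeta=m_n+Z$ with $\mathcal M(Z)<3$. Then $|\nabla Z|\le CLw\to0$ within distance $Cw$ of $\Sigma_n$. In each chart, $\{\zeta=T\}\cap\mathcal T$ is thus a graph $\tau$ within $CL\delta$ of $\Sigma_n$, with $\|\tau\|_{C^\beta}\le L^C$. The measure (21) restricted to $\mathcal T$, still denoted $\lambda_\zeta$, is admissible.

Up to a constant, $\Psi(\zeta)$ is the sum over the charts of the signed integral of $\omega_if$ between this graph and $\Sigma_n$. The derivative of $\tau$ in the direction $u$ is $-u/\partial_t\zeta$. Hence
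$$d\Psi(u)=\int u\,d\lambda_\zeta,\qquad d^2\Psi(u,u)=-\sum_i\int\frac1f\,\partial_t\Big(\frac{\omega_ifu^2}{\partial_t\zeta}\Big)d\lambda_\zeta .$$
The second derivative has the form (6), with $a_i=-2/\partial_t\zeta(y,\tau(y))$. The norms of its coefficients are at most $L^C$, and $\int u^2d\lambda_\zeta\le\eta^{2\rho}\|u\|_n^2$ as in Step 3. On $\{\mathcal M(Z)<3\}$, we always have $\|\lambda_\zeta\|_*\le C$ and $\|d^2\Psi\|_{HS}\le L^C$. Outside a further event of negligible probability, Proposition 8.4 gives
$$\|d^2\Psi\|_{HS}\le C\eta^{\kappa/8}\|\lambda_\zeta\|_* .\tag{23}$$

**Step 5: linearization.** We apply the Gaussian Poincaré inequality twice, in the spirit of second order Poincaré inequalities [9]. Gradients and norms are now those of $H_n$. Put
$$\Theta=\min\{1,(2-\mathcal M(Z))_+\},\qquad Y=\Theta\,\nabla\Psi(\xi_n),\qquad G=\Theta\,\Psi(\xi_n).$$
The gradient of $\Theta$ is bounded, and vanishes outside an event of negligible probability. By (23) and the Poincaré inequality, applied to each coordinate of $Y$,
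$$\mathbb E_n\|Y-\mathbb E_nY\|^2\le C\eta^{\kappa/4}\,\mathbb E_n\|Y\|^2+\text{negligible}.$$
Since $\eta\to0$, we may replace $\mathbb E_n\|Y\|^2$ by $2\|\mathbb E_nY\|^2$ on the right.

Let $G_1$ be the projection of $G$ on the Gaussian space of $Z$. Its gradient is the constant $\mathbb E_n\nabla G$. The differences $\nabla G-Y$ and $G-S_n^*$ are negligible in $L^2$. By (3), so is $G_1-s_nN_n$. In particular,
$$\|\mathbb E_nY\|=s_n+\text{negligible}.\tag{24}$$
The Poincaré inequality for $G-G_1$ now gives
$$\mathbb E_n\big[(S_n^*-\mu_n^*-s_nN_n)^2\big]\le C\eta^{\kappa/4}s_n^2+\text{negligible}.$$
Finally, take $x_0\in\Sigma_n$ with $\sigma_n(x_0)=\delta$. Then $\mathbb X\cap B(x_0,c\delta)\subset B_n$, and Lemma 8.2 gives $s_n\ge c\delta^{d+\nu}$. Dividing by $s_n^2$ proves the theorem, with $\gamma=\kappa/(8\rho)$. ∎

### 8.5 Proof of Proposition 4.2

The design will look for a small cell on which $g$ is almost constant at level $T$, and leave this cell for last.

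**Existence of flat cells.** Let $m^\Delta$ be the Kriging mean based on the dyadic grid of mesh $\Delta$. Since $H\subset C^\nu$ and multilinear interpolation reproduces affine functions, the Kriging standard deviation is at most $C\Delta^\nu$ on any cell of side $\Delta$ whose vertices have been evaluated. Call a cell $Q$ *flat* if
$$\Delta^{-d}\int_Q(m^\Delta-T)^2dx\le C_1\Delta^{2\nu}.$$
Let $x_Q$ be the centre of $Q$, and let
$$A_Q=\{|\xi(x_Q)-T|\le\Delta^\nu,\ |\nabla\xi(x_Q)|\le\Delta^{\nu-1}\}.$$
We have $\mathbb P(A_Q)\asymp\Delta^{d'}$, where $d'=\nu+d(\nu-1)<d$.

On $Q$, both $m^\Delta-\xi$ and the first-order Taylor remainder of $\xi$ at $x_Q$ are centred Gaussian with variance $O(\Delta^{2\nu})$. Their second moments keep this order when $(\xi,\nabla\xi)(x_Q)$ is conditioned to take a bounded value. So $\mathbb P(Q\text{ is flat}\mid A_Q)\ge1/2$ if $C_1$ is large.

Let $Q'\ne Q$ and $\ell=|x_Q-x_{Q'}|$. By (2), the conditional covariance of $(\ell^{-\nu}\xi,\ell^{1-\nu}\nabla\xi)(x_{Q'})$ given $(\xi,\nabla\xi)(x_Q)$ is bounded below. Thus $\mathbb P(A_Q\cap A_{Q'})\le C\Delta^{2d'}\ell^{-d'}$. The number of flat cells for which $A_Q$ occurs has mean at least $c\Delta^{d'-d}$. Since $d'<d$, its second moment is at most $C\Delta^{2(d'-d)}$. A flat cell therefore exists with probability at least $c_1>0$, uniformly in $\Delta$.

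**The design.** Fix decreasing dyadic meshes with $\Delta_{j+1}^{\nu/2}\le\Delta_j^{d+1}$. Stage $j$ starts when the grid of mesh $\Delta=\Delta_j$ has been evaluated. If there is a flat cell, choose one, say $Q$, and evaluate the points of the next grid lying outside the interior of $Q$. Call this time $n$. In all cases, then complete the next grid. The design is dense, hence consistent.

At time $n$, write $S_n=S'+S''$, where $S'$ is the contribution of $Q$. Outside $Q$, we have $\sigma_n\le C\Delta_{j+1}^\nu$, and a misclassification at $x$ requires $|\xi(x)-T|\le|\xi(x)-m_n(x)|$. The expected distance between $S''$ and $\int_{\mathbb X\setminus Q}\mathbf 1_{m_n>T}\,dP_X$ is thus at most $C\Delta_{j+1}^{\nu/2}\le C\Delta^{d+1}$. By the Borel–Cantelli lemma, its posterior expectation is almost surely $o(\Delta^d)$.

Given the data at the start of the stage, with probability at least $1/2$ we have $\Delta^{-d}\int_Q(m_n-T)^2dx\le C\Delta^{2\nu}$. On the concentric cube of half the side, $\sigma_n\asymp\Delta^\nu$ by (2), so $|z_n|\le C$ on half of this cube. Testing the projection (3) against a nonnegative bump (2) supported in $Q$ gives $\mathrm{Var}_n[S']\ge c\Delta^{2d}$.

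The law of $\Delta^{-d}S'$ is then supported in $[0,\max f]$ and has variance at least $c$. Such laws form a weakly compact set, disjoint from the closed set of possibly degenerate normal laws. The Lévy distance between these two sets is positive. The Kolmogorov distance dominates the Lévy distance and is invariant under increasing affine maps. Hence, for large $j$, the law of $S_n$ stays at a fixed Kolmogorov distance from all normal laws.

The event that we used has probability at least $c_1/2$ at each stage, so it occurs infinitely often with positive probability. In that case $g$ attains $T$, since $m^\Delta\to g$ uniformly. The extrema of $\xi$ on $\mathbb X$ have no atoms, because $H$ contains a function equal to one on $\mathbb X$. Therefore $0<p<1$ almost surely on this event. ∎

### 8.6 Proof of Proposition 5.1

The first two assertions follow from the uniform convergence in Theorem 4.1, since centred intervals have the largest normal mass for a given length.

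For a consistent design, $p$ is determined by the whole sequence of observations. Thus $\mathbb P_n(0<S_n<1)\to\mathbf 1_{0<p<1}$, and
$$\mathbb P_n(S_n\in I_n,\ 0<S_n<1)\to(1-\alpha)\mathbf 1_{0<p<1}\quad\text{a.s.}$$
Evaluate this at $n=n_j$ and take expectations, using dominated convergence. ∎

### 8.7 Proof of Proposition 5.2

Let $\Delta=2^{-j}$. For $u\in H$ vanishing on the grid, the bound of [14] for functions with scattered zeros states that
$$\|u\|_{L^2(\mathbb X)}+\Delta\|\nabla u\|_{L^2(\mathbb X)}\le C\Delta^{\rho+1/2}\|u\|_H .$$
Hence $\int_{[0,1]^{d-1}}\sup_{t\in[0,1]}u^2\,dy\le C\Delta^{2\rho}\|u\|_H^2$, and $\|\lambda\|_*\le C\Delta^\rho$ for every admissible $\lambda$. By (24) and the bound $s_n\ge c\delta^{d+\nu}$, we get $s_n\le C\Delta^\rho$.

On the other hand, $I_n^{cx}$ contains $[F_{R_n}^{-1}(1/2),F_{R_n}^{-1}(1-\alpha)]$, whose length is
$$P_X\big(0\le T-m_n<\Phi^{-1}(1-\alpha)\,\sigma_n\big).$$
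In a chart, a fixed proportion of the lines in direction $t$ stay at distance at least $\Delta/4$ from the grid. On these lines, $\sigma_n\ge c\Delta^\nu$ by (2), and $m_n$ crosses $T$ monotonically with bounded slope. Thus $|I_n^{cx}|\ge c\Delta^\nu$. The ratio of the lengths is at least $c\Delta^{-r}$, which is of order $n^{(d-1)/(2d)}$. ∎

### 8.8 Proof of Proposition 6.1

Let $\Gamma_n(x)=\mathrm{Var}_n\big[\mathbb E_n[S_n\mid\xi_n(x)]\big]$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}_n[S_n]=\int\mathrm{Cov}_n(S_n,\mathbf 1_{\xi_n(x)>T})\,P_X(dx)\le\frac12\sup_x\Gamma_n(x)^{1/2}.$$
Recall from [7] that
$$\mathrm{Var}_n[R_n]=\iint\min\big(p_n(x),p_n(x')\big)\,P_X(dx)P_X(dx')-\mathbb E_n[S_n]^2 .$$
Each $p_n(x)$ is a martingale and the minimum is concave. Hence $\mathrm{Var}_n[R_n]-J_{R_n}(x)\ge\Gamma_n(x)$. If $\varepsilon_n$ is the optimization error, it follows that
$$4\,\mathbb E\big[\mathrm{Var}_n[S_n]^2\big]\le\mathbb E\big[\mathrm{Var}_n[R_n]\big]-\mathbb E\big[\mathrm{Var}_{n+1}[R_{n+1}]\big]+\varepsilon_n .$$
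The right side is summable, so $\mathrm{Var}_n[S_n]\to0$ almost surely. ∎
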